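\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\alt}{\mathrm{alt}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bta}{\boldsymbol{\tau}}
\newcommand{\bga}{\boldsymbol{\gamma}}

\begin{document}

\title{\textbf{The Number of Polyhedra in Reachable Sets of Neural Networks with ReLU Activations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
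Exact reachability analysis describes the outputs of a Rectified Linear Unit (ReLU) network by a union of polyhedra, and the size of this union governs the cost of safety verification. Xiang, Tran and Johnson showed that $2^N$ polyhedra per input polyhedron suffice for $N$ neurons. Later bounds on linear regions reduce this count, but keep the base $2$ for wide networks with many inputs. This paper proves a bound in terms of face numbers of cyclic polytopes, which lowers the base to $1.974$ for deep and wide networks. For two hidden layers, with at least as many inputs as first-layer neurons, the bound is the exact maximal number of activation patterns. With two layers of width $n$, the shortest union describing the reachable set has $(3.9027\ldots)^n$ members in the worst case, up to a factor $O(n)$. For a fixed input dimension $d$ and $L$ layers of growing widths $n_\ell$, the worst case is $(1+o(1))\prod_\ell n_\ell^d/d!$. This closes a gap of $(d^d/d!)^{L-1}$ between the known bounds on linear regions.
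\end{abstract}

\section{Introduction}
A neural network in a safety-critical system must behave correctly on infinitely many inputs, so testing alone cannot certify it. Formal verification is NP-complete already for ReLU networks and linear specifications \cite{katz}. One complete method is to compute the set of all outputs and intersect it with the unsafe region. The main theorem of Xiang, Tran and Johnson \cite[Theorem 3]{xtj} writes the image of a polyhedron under a ReLU layer of width $n$ as a union of $2^n$ polyhedra. For $N_0$ input polyhedra and hidden widths $n_1,\ldots,n_L$ this gives $N_02^N$ polyhedra, where $N=\sum_\ell n_\ell$. They left open how few polyhedra suffice. Subsequent exact methods \cite{star,bak} keep one set for each activation pattern that occurs, which ties the question to the counting of linear regions, surveyed in \cite{survey}.

For $d$ inputs, the number of activation patterns is at most $\prod_\ell\sum_{j\le d}\binom{n_\ell}{j}$ \cite{raghu,notes}. Serra, Tjandraatmadja and Ramalingam \cite{serra} improved this to
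\begin{equation}\label{eq:serra}
\sum_{\mathbf{j}\in\mathcal{J}}\prod_{\ell=1}^L\binom{n_\ell}{j_\ell},\qquad
\mathcal{J}=\left\{\mathbf{j}\in\mathbb{Z}^L\mid 0\le j_\ell\le\min\{d,n_1-j_1,\ldots,n_{\ell-1}-j_{\ell-1},n_\ell\}\right\},
\end{equation}
which is exact for $L=1$, and for $d=1$ with widths at least $3$. Further refinements propagate a histogram of the dimensions of the regions from layer to layer \cite{hvdg,xie,hinz}. As noted in \cite{xie,hinz}, these bounds let the next layer cut all regions optimally at once. For constant width $n\le d$, none of them falls below $2^{(n-2)L}$ (see Section \ref{sec:upper}). In the other direction, Mont\'ufar, Pascanu, Cho and Bengio \cite{mpcb} fold each input coordinate separately. The refinement in \cite{serra} produces $\prod_{\ell<L}(\lfloor n_\ell/d\rfloor+1)^d\sum_{j\le d}\binom{n_L}{j}$ patterns when all $n_\ell\ge3d$. For fixed $d$ and large widths this misses the upper bounds by a factor $(d^d/d!)^{L-1}$. For deep networks with many inputs it gives the base $4^{1/3}=1.587\ldots$ per neuron.

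The main contribution of this paper is Theorem \ref{thm:main}, which replaces the binomial coefficients in (\ref{eq:serra}) by face numbers of cyclic polytopes. The outputs of a ReLU layer lie on faces of the nonnegative orthant. The Upper Bound Theorem limits the number of these faces on which a given set of neurons of the next layer can vanish together, so the regions cannot all be cut optimally. Together with new constructions, this leads to results in three cases:
\begin{itemize}
\item \emph{Two hidden layers}: If $d\ge n_1$, the bound is the exact maximal number of activation patterns (Theorem \ref{thm:two}). For width $n$ it grows like $(3.9027\ldots)^n$, whereas (\ref{eq:serra}) exceeds $4^n/2$.
\item \emph{Fixed input dimension}: At any fixed depth, the maximum is asymptotic to $\prod_\ell n_\ell^d/d!$ (Theorem \ref{thm:fixed}).
\item \emph{Deep and wide networks with many inputs}: The base per neuron lies between $1.599$ and $1.974$ (Theorem \ref{thm:deep}). Both previous ends, $4^{1/3}$ and $2$, are improved.
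\end{itemize}
The asymptotic lower bounds apply to every description of the reachable set as a union of convex sets, and not only to the description by activation patterns.

The tools are classical. The layer-by-layer compression below is a block version of order shattering \cite{ars}, and the composition of folding maps comes from \cite{mpcb}. The Upper Bound Theorem and cyclic polytopes have played similar roles in counting Nash equilibria \cite{keiding,stengel}.

Section \ref{sec:prelim} sets up the problems, and Section \ref{sec:single} treats a single ReLU function. The main theorem and its use in verification are in Section \ref{sec:upper}, and the constructions are in Section \ref{sec:lower}. Section \ref{sec:example} evaluates the bounds, and Section \ref{sec:end} lists what remains open.

\emph{Notations:} $[n]=\{1,\ldots,n\}$. For an index set $J$, $\by_J$ is the corresponding subvector and $\bW_J$ is the corresponding set of rows. $\mathbf{P}_S$ is the diagonal matrix with ones at the indices in $S$ and zeros elsewhere, and $\mathbf{1}$ is the all-ones vector. For $\bn=(n_1,\ldots,n_L)$, $\bn+r$ means $(n_1+r,\ldots,n_L+r)$. Polyhedra are closed and convex.

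\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\subsection{ReLU Networks and Activation Patterns}
A network $F$ with hidden widths $\bn$ and a linear output layer is given by $\by^{[0]}=\bx$ and
\begin{equation}\label{eq:net}
\bz^{[\ell]}=\bW^{[\ell]}\by^{[\ell-1]}+\bth^{[\ell]},\quad
\by^{[\ell]}=\relu(\bz^{[\ell]}),\quad
F(\bx)=\bW^{[L+1]}\by^{[L]}+\bth^{[L+1]},
\end{equation}
where $\ell\in[L]$ and $\relu(z)=\max\{z,0\}$ acts on each entry. The \emph{activation pattern} of $\bx$ is $\bS=(S_1,\ldots,S_L)$ with $S_\ell=\{i\mid z_i^{[\ell]}(\bx)>0\}$.

Fix $\bS$ and replace the ReLU of each layer $\ell$ by $\mathbf{P}_{S_\ell}$. Then $\bz^{[\ell]}$ and $F$ become affine maps $\bz_{\bS}^{[\ell]}$ and $F_{\bS}$. By induction on $\ell$, the inputs with pattern $\bS$ form the convex set
\begin{equation*}
\mathcal{C}_{\bS}=\left\{\bx\mid z_{\bS,i}^{[\ell]}(\bx)>0\text{ for }i\in S_\ell,\ \ z_{\bS,i}^{[\ell]}(\bx)\le0\text{ for }i\notin S_\ell,\ \ \ell\in[L]\right\}.
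\end{equation*}
The same induction shows that $F=F_{\bS}$ on the polyhedron $\bar{\mathcal{C}}_{\bS}$ obtained by changing $>$ to $\ge$.

\subsection{Problem Formulation}
The \emph{output reachable set} of an input set $\mathcal{X}$ is $\mathcal{Y}=F(\mathcal{X})$. Two quantities measure its worst-case size.

\begin{definition}
Among networks (\ref{eq:net}) with $d$ inputs and hidden widths $\bn$, let $R(d;\bn)$ be the largest number of activation patterns that occur on $\R^d$. Let $\Pi(d;\bn)$ be the least number $p$ such that $F(\mathcal{X})$ is a union of at most $p$ polyhedra, for every such network $F$ and every polyhedron $\mathcal{X}\subseteq\R^d$.
\end{definition}

Both are nondecreasing in $d$ and in each width, since unused inputs and neurons can be added.

\begin{problem}\label{pr:R}
How large is $R(d;\bn)$, the worst-case number of pieces produced by splitting on the signs of the neurons?
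\end{problem}

\begin{problem}\label{pr:Pi}
Can a different decomposition do substantially better, that is, can $\Pi(d;\bn)$ be much smaller than $R(d;\bn)$?
\end{problem}

\subsection{Combinatorial Tools}
A family $\mathcal{F}$ of subsets of $[n]$ \emph{shatters} $J\subseteq[n]$ if every subset of $J$ equals $S\cap J$ for some $S\in\mathcal{F}$. Pajor's lemma \cite{pajor,ars} states that $\mathcal{F}$ shatters at least $|\mathcal{F}|$ sets.

\begin{definition}
An increasing sequence of integers is alternating if consecutive terms have different parity. For $S\subseteq[n]$, let $\alt(S)$ be the largest length of an alternating sequence in $S$, with $\alt(\emptyset)=0$. Put
\begin{equation*}
f_n(i,j)=\left|\left\{I\subseteq[n]\mid |I|=i,\ \alt([n]\setminus I)\ge j\right\}\right|.
\end{equation*}
\end{definition}

Thus $f_n(i,j)\le f_n(i,0)=\binom ni$. Let $1\le j\le n-2$. By Gale's evenness condition \cite[Theorem 0.7]{ziegler}, the facets of the cyclic polytope with $n$ vertices in dimension $n-j$ are the complements of the alternating sequences of length $j$. Hence $f_n(i,j)$ counts its faces with $i$ vertices, for $i\le n-j$. The dual form of McMullen's Upper Bound Theorem \cite{mcmullen}, \cite[Theorem 8.23]{ziegler} therefore reads as follows, the cases $n-j\in\{0,1\}$ being immediate.
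\begin{quote}
\emph{For $1\le j\le n$, a simple polytope of dimension $n-j$ with at most $n$ facets has at most $f_n(i,j)$ nonempty faces of codimension $i$.}
\end{quote}
We also use Descartes' rule of signs: the number of positive roots of a nonzero real polynomial, counted with multiplicity, is at most the number of sign changes in its coefficients.

\section{Sign Patterns of ReLU Functions}\label{sec:single}
This section collects three facts about a single layer. The first concerns a convex set of inputs on which $j$ ReLUs take all $2^j$ states.

\begin{lemma}\label{lem:orthants}
Let $j\ge1$ and let $\mathcal{Z}\subseteq\R^j$ be convex. Suppose that for every $B\subseteq[j]$ some $\bz^B\in\mathcal{Z}$ satisfies $\{i\mid z^B_i>0\}=B$. Then $\mathbf{0}\in\mathcal{Z}$ and $\dim\mathcal{Z}=j$.
\end{lemma}
\begin{proof}
For $\mathbf{a}\in\R^j$ and $B=\{i\mid a_i<0\}$ we have $\mathbf{a}^\top\bz^B\le0$, strictly if $B\ne\emptyset$. So no linear functional is positive on all $\bz^B$, and $\mathbf{0}$ lies in their convex hull. If $\dim\mathcal{Z}<j$, some $\mathbf{a}\ne\mathbf{0}$ is then orthogonal to $\mathcal{Z}$. After a change of sign it has a negative entry, contradicting the strict inequality.
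\end{proof}

The second fact limits the faces of the nonnegative orthant that an affine subspace can meet.

\begin{lemma}\label{lem:faces}
Let $1\le j\le n$, $\mathbf{A}\in\R^{j\times n}$ and $\mathbf{b}\in\R^j$, where any $j$ columns of $[\mathbf{A},\mathbf{b}]$ are linearly independent. Then there are at most $f_n(i,j)$ sets $I\subseteq[n]$ of size $i$ for which the system
\begin{equation*}
\mathbf{A}\by+\mathbf{b}=\mathbf{0},\qquad\by\ge\mathbf{0},\qquad\by_I=\mathbf{0}
\end{equation*}
has a solution.
\end{lemma}
\begin{proof}
Since $\mathbf{b}\ne\mathbf{0}$, every solution is nonzero. A positive multiple of it lies in the polytope
\begin{equation*}
\mathcal{Q}=\{\by\in\mathcal{E}\mid\by\ge\mathbf{0}\},\qquad
\mathcal{E}=\{\by\mid\mathbf{1}^\top\by=1,\ \mathbf{A}\by\in\R\mathbf{b}\}.
\end{equation*}
Assume $\mathcal{Q}\ne\emptyset$. As $\mathbf{A}$ has rank $j$, the affine space $\mathcal{E}$ has dimension $n-j$. Each point of $\mathcal{Q}$ has at least $j$ nonzero entries, because otherwise $\mathbf{b}$ and at most $j-1$ columns of $\mathbf{A}$ would be dependent. So exactly $n-j$ of the inequalities $y_k\ge0$ are tight at each vertex, and they are independent on $\mathcal{E}$.

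It follows that $\mathcal{Q}$ is a simple polytope of dimension $n-j$ with at most $n$ facets, and that the nonempty sets $\mathcal{Q}\cap\{\by_I=\mathbf{0}\}$ with $|I|=i$ are distinct faces of codimension $i$. The Upper Bound Theorem gives the claim.
\end{proof}

The third fact estimates these face numbers. For $v>0$ and $u\ge1$, let $\lambda(v,u)$ be the positive root of $\lambda^2=u\lambda+v(1+v)$.

\begin{lemma}\label{lem:gf}
For all $n,j\ge0$, $v>0$ and $u\ge1$,
\begin{equation*}
\sum\nolimits_i f_n(i,j)\,v^i\le u^{1-j}\lambda(v,u)^n.
\end{equation*}
\end{lemma}
\begin{proof}
Let $e(S)$ and $o(S)$ be the largest lengths of alternating sequences in $S$ that start with an even and an odd number, respectively, or $0$ if there is none. Put $E_n=\sum_{S\subseteq[n]}v^{n-|S|}u^{e(S)}$, and define $O_n$ in the same way from $o(S)$. Since $\alt(S)\le e(S)+1$, the left-hand side is at most $u^{1-j}E_n$.

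Let $S'=\{k-1\mid k\in S,\ k>1\}$. Then $e(S)=o(S')$. Also $o(S)=1+o(S')$ if $1\in S$, and $o(S)=e(S')$ otherwise. Hence $E_n=(1+v)O_{n-1}$ and $O_n=uO_{n-1}+vE_{n-1}$, so that
\begin{equation*}
E_{n+1}=uE_n+v(1+v)E_{n-1},\qquad n\ge1.
\end{equation*}
We have $E_0=1$, and $E_1=1+v\le\lambda(v,u)$ because $u\ge1$. Induction gives $E_n\le\lambda(v,u)^n$.
\end{proof}

\section{Reach Set Bounds and Verification for ReLU Neural Networks}\label{sec:upper}
To apply Lemma \ref{lem:faces} to an arbitrary network, degeneracies are removed first.

\begin{lemma}\label{lem:generic}
The maximum $R(d;\bn)$ is attained by a network in which all square submatrices of $[\bW^{[\ell]},\bth^{[\ell]}]$, $\ell\in[L]$, are nonsingular, and in which every pattern occurs at an input where no $z_i^{[\ell]}$ vanishes.
\end{lemma}
\begin{proof}
Take a maximizing network and one input for each of its patterns. For $\ell=L,L-1,\ldots,1$ in this order, decrease all biases of layer $\ell$ slightly. At the chosen inputs, this makes the zero entries of $\bz^{[\ell]}$ negative and preserves all strict signs, including those of later layers. All patterns now occur with strict signs, so they survive any sufficiently small perturbation. Nonsingularity holds on a dense set of parameters. No new pattern can appear, by maximality.
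\end{proof}

With $\mathcal{J}$ as in (\ref{eq:serra}) and $j_{L+1}=0$, define
\begin{equation}\label{eq:U}
U(d;\bn)=\sum_{\mathbf{j}\in\mathcal{J}}\ \prod_{\ell=1}^Lf_{n_\ell}(j_\ell,j_{\ell+1}).
\end{equation}
Each term is at most the corresponding term of (\ref{eq:serra}). The main result can now be stated.

\begin{theorem}\label{thm:main}
Consider a network (\ref{eq:net}) and an input set $\mathcal{X}=\bigcup_{s=1}^{N_0}\mathcal{X}_s$, where each $\mathcal{X}_s$ is a polyhedron of dimension at most $d$. The output reachable set is the union of polyhedra\footnote{The projections $\mathbf{P}_{S_\ell}$ inside $F_{\bS}$ are necessary. They are missing from the images of the mixed-sign pieces as printed in \cite{xtj}, which does not affect the count given there.}
\begin{equation}\label{eq:union}
\mathcal{Y}=\bigcup_{s=1}^{N_0}\ \bigcup_{\bS:\ \mathcal{X}_s\cap\mathcal{C}_{\bS}\ne\emptyset}F_{\bS}\left(\mathcal{X}_s\cap\bar{\mathcal{C}}_{\bS}\right),
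\end{equation}
and this union has at most $N_0U(d;\bn)$ members. Moreover, $\Pi(d;\bn)\le R(d;\bn)\le U(d;\bn)$.
\end{theorem}
\begin{proof}
The sets $\mathcal{C}_{\bS}$ cover the input space and $F=F_{\bS}$ on $\bar{\mathcal{C}}_{\bS}$. This gives (\ref{eq:union}) and $\Pi\le R$. Each $\mathcal{X}_s$ lies in an affine image of $\R^d$, and the affine map can be absorbed into the first layer. So at most $R(d;\bn)$ patterns occur on $\mathcal{X}_s$. It remains to prove $R\le U$, for which we take the network of Lemma \ref{lem:generic}.

First, the patterns are compressed one layer at a time. Let $\mathcal{A}_L$ be the set of patterns that occur. For $\ell=L,\ldots,1$, let $\mathcal{A}_{\ell-1}$ consist of all tuples $(S_1,\ldots,S_{\ell-1},J_\ell,\ldots,J_L)$ such that $J_\ell$ is shattered by the family
\begin{equation*}
\left\{S\subseteq[n_\ell]\mid(S_1,\ldots,S_{\ell-1},S,J_{\ell+1},\ldots,J_L)\in\mathcal{A}_\ell\right\}.
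\end{equation*}
Pajor's lemma, applied to each of these families, gives $|\mathcal{A}_\ell|\le|\mathcal{A}_{\ell-1}|$. Hence $R(d;\bn)\le|\mathcal{A}_0|$. By construction, the following extension property holds.
\begin{itemize}
\item[(E)] If $(S_1,\ldots,S_{\ell-1},J_\ell,\ldots,J_L)\in\mathcal{A}_{\ell-1}$ and $B\subseteq J_\ell$, then some $S$ with $S\cap J_\ell=B$ satisfies $(S_1,\ldots,S_{\ell-1},S,J_{\ell+1},\ldots,J_L)\in\mathcal{A}_\ell$.
\end{itemize}
Repeated use of (E) shows that the first $\ell$ entries of any member of $\mathcal{A}_\ell$ begin a pattern that occurs.

Next, fix $(J_1,\ldots,J_L)\in\mathcal{A}_0$ and put $j_\ell=|J_\ell|$. Using (E) with $B=\emptyset$, choose $S_1,\ldots,S_L$ successively so that
\begin{equation*}
S_k\cap J_k=\emptyset,\qquad(S_1,\ldots,S_k,J_{k+1},\ldots,J_L)\in\mathcal{A}_k,\qquad k\in[L].
\end{equation*}
Take any $\ell$ with $j_\ell\ge1$, and let $\mathcal{C}$ be the set of inputs whose pattern begins with $S_1,\ldots,S_{\ell-1}$. This set is convex and $\bz^{[\ell]}$ is affine on it. By (E), every subset of $J_\ell$ is the set of active neurons in $J_\ell$ at some point of $\mathcal{C}$. So Lemma \ref{lem:orthants} applies to $\mathcal{Z}=\bz^{[\ell]}_{J_\ell}(\mathcal{C})$, with two consequences.
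\begin{itemize}
\item[(i)] The set $\mathcal{Z}$ has dimension $j_\ell$. It is an affine image of $\mathcal{C}\subseteq\R^d$. For each $k<\ell$ it is also an affine image of $\by^{[k]}(\mathcal{C})$, on which the coordinates in $J_k$ vanish. Thus $j_\ell\le d$ and $j_\ell\le n_k-j_k$. These inequalities are trivial when $j_\ell=0$, so $\mathbf{j}\in\mathcal{J}$.
\item[(ii)] Some $\bx\in\mathcal{C}$ has $\bz^{[\ell]}_{J_\ell}(\bx)=\mathbf{0}$. If $\ell\ge2$, the vector $\by=\by^{[\ell-1]}(\bx)$ solves
\begin{equation*}
\bW^{[\ell]}_{J_\ell}\by+\bth^{[\ell]}_{J_\ell}=\mathbf{0},\qquad\by\ge\mathbf{0},\qquad\by_{J_{\ell-1}}=\mathbf{0}.
\end{equation*}
This system depends only on $J_{\ell-1}$ and $J_\ell$, and not on the sets $S_k$.
\end{itemize}

Finally, count the members of $\mathcal{A}_0$ with given sizes $\mathbf{j}\in\mathcal{J}$, starting from the last layer. There are $f_{n_L}(j_L,0)$ choices for $J_L$. Once $J_\ell$ is chosen, there are at most $f_{n_{\ell-1}}(j_{\ell-1},j_\ell)$ choices for $J_{\ell-1}$. This is trivial if $j_\ell=0$. Otherwise $1\le j_\ell\le n_{\ell-1}$, and it follows from (ii) and Lemma \ref{lem:faces}. Summing over $\mathbf{j}$ gives $|\mathcal{A}_0|\le U(d;\bn)$.
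\end{proof}

Lemma \ref{lem:gf} turns the theorem into an explicit bound that does not involve the input dimension.

\begin{corollary}\label{cor:exp}
For all $L\ge2$, all widths and all $d$,
\begin{equation*}
U(d;\bn)\le(7/6)^{L-1}\cdot2.114^{n_1}\cdot1.974^{n_2+\cdots+n_{L-1}}\cdot(13/7)^{n_L}.
\end{equation*}
For constant width $n$, this is at most $(7/6)^{L-1}\cdot1.008^n\cdot1.974^{nL}$.
\end{corollary}
\begin{proof}
Enlarge $\mathcal{J}$ to all $\mathbf{j}$ with $0\le j_\ell\le n_\ell$, and put $u=7/6$. By Lemma \ref{lem:gf} with $v=1$, the sum over $j_1$ in (\ref{eq:U}) is at most $u\lambda(1,u)^{n_1}u^{-j_2}$. Now sum over $j_2,\ldots,j_{L-1}$ in this order, using Lemma \ref{lem:gf} with $v=1/u$. The sum over $j_\ell$ contributes at most $u\lambda(1/u,u)^{n_\ell}u^{-j_{\ell+1}}$. The last sum is $\sum_j\binom{n_L}{j}u^{-j}=(13/7)^{n_L}$. The quadratic equations give $\lambda(1,7/6)<2.114$ and $\lambda(6/7,7/6)<1.974$. Lastly, $2.114\cdot13/7=3.926<1.008\cdot1.974^2$.
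\end{proof}

Two remarks put these bounds in context:
\begin{enumerate}
\item[(1)] The layer-wise histogram bounds of \cite{hvdg,xie,hinz} cannot give a base below $2$. In dimension $p=\lceil n/2\rceil$, $n$ hyperplanes in general position form at least $2^{n-1}$ regions. After reversing all orientations if necessary, at least half of them have $p$ or more active neurons, and the histogram again assigns dimension $p$ to these. For $d\ge n$, any such bound is therefore at least $2^{(n-2)L}$. Corollary \ref{cor:exp} is smaller by a factor exponential in $nL$ once $n$ is large. No claim is made that (\ref{eq:U}) is below those bounds for every architecture.
\item[(2)] The union (\ref{eq:union}) is produced by the standard exact procedure \cite{star,bak}: split on $z>0$ or $z\le0$ for one neuron at a time, and discard empty branches. Every surviving branch extends to a pattern, so at most $N_0U(d;\bn)$ branches survive each neuron. If the unsafe region is a union of $M$ sets given by weak or strict linear inequalities, safety is thus decided by at most $N_0(2N+M)U(d;\bn)$ linear feasibility tests.
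\end{enumerate}

\section{Worst-Case Reach Sets of ReLU Neural Networks}\label{sec:lower}
We turn to lower bounds. The first lemma reduces Problem \ref{pr:Pi} to Problem \ref{pr:R}, at the cost of a few neurons per layer.

\begin{lemma}\label{lem:transfer}
We have $\Pi(d;\bn+d+1)\ge R(d;\bn)$ and $\Pi(d+4;\bn+5)\ge R(d;\bn)$. The first bound is achieved with a box as input set and $d+1$ outputs, and the second with a polytope as input set and five outputs. Both hold even if arbitrary convex sets are allowed in the union.
\end{lemma}
\begin{proof}
Take the network of Lemma \ref{lem:generic}, and inputs $\bx_1,\ldots,\bx_R$ that realize its $R=R(d;\bn)$ patterns with strict signs. For $a\ne b$, let $\ell$ be the first layer in which the patterns of $\bx_a$ and $\bx_b$ differ. Then $\bz^{[\ell]}$ is affine on the segment between them, and one of its entries changes sign strictly. The output of that neuron at the midpoint is less than the mean of its outputs at the ends. Hence, for positive weights $\omega_{\ell i}$ outside finitely many hyperplanes, the function $g=\sum_{\ell,i}\omega_{\ell i}y_i^{[\ell]}$ satisfies
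\begin{equation}\label{eq:mid}
g\left(\frac{\bx_a+\bx_b}{2}\right)\ne\frac{g(\bx_a)+g(\bx_b)}{2}\qquad\text{for all }a\ne b.
\end{equation}
The partial sums of $g$ are nonnegative, so one extra neuron per layer carries them to the output layer. A bounded input coordinate can also be carried by one neuron per layer, after a shift.

For the first bound, let $\mathcal{X}$ be a box containing all $\bx_a$, and let the output be $(\bx,g(\bx))$. By (\ref{eq:mid}), no two of the points $(\bx_a,g(\bx_a))\in\mathcal{Y}$ have their midpoint in $\mathcal{Y}$. A convex subset of $\mathcal{Y}$ therefore contains at most one of them.

For the second bound, add four inputs $\bta$, and put $\bta_a=(a,a^2,a^3,a^4)$. Let $\mathcal{X}$ be the convex hull of the points $(\bx_a,\bta_a)$, and let the output be $(\bta,g(\bx))$. For $a\ne b$, some affine function on $\R^4$ takes the value $(c-a)^2(c-b)^2$ at every $\bta_c$. So a convex combination of the $\bta_c$ that equals $(\bta_a+\bta_b)/2$ has weight $1/2$ on each of $a$ and $b$. The only point of $\mathcal{X}$ with this value of $\bta$ thus has $\bx=(\bx_a+\bx_b)/2$. By (\ref{eq:mid}), no two of the points $(\bta_a,g(\bx_a))\in\mathcal{Y}$ have their midpoint in $\mathcal{Y}$, and we conclude as before.
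\end{proof}

\subsection{Networks with Two Hidden Layers}
For two hidden layers and enough inputs, an explicit network attains the bound of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:two}
For all $n_1,n_2\ge1$ and $d\ge n_1$,
\begin{equation}\label{eq:two}
R(d;n_1,n_2)=U(d;n_1,n_2)=\sum_{S\subseteq[n_1]}\ \sum_{j=0}^{\alt(S)}\binom{n_2}{j}.
\end{equation}
\end{theorem}
\begin{proof}
The second equality follows from (\ref{eq:U}), since $f_{n_1}(j_1,j_2)=0$ for $j_2>n_1-j_1$. By Theorem \ref{thm:main}, it suffices to exhibit this many patterns when $d=n_1$. Put $t_r=r/(n_2+1)$ and define
\begin{equation*}
\by^{[1]}=\relu(\bx),\qquad z_r^{[2]}=\sum_{k=1}^{n_1}\left(1+(-t_r)^k\right)y_k^{[1]}-1,\qquad r\in[n_2].
\end{equation*}
The set $S=\emptyset$ contributes one pattern. Let $S\ne\emptyset$, and fix an alternating sequence $k_1<\cdots<k_a$ in $S$ with $a=\alt(S)$. We construct a pattern with first entry $S$ for each $J\subseteq[n_2]$ with $|J|\le a$.

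Choose one number in $(t_r,t_{r+1})$ for each $r\in J$, and $a-|J|$ distinct numbers in $(0,t_1)$. Some nonzero polynomial $p(t)=c_0+\sum_{m=1}^ac_mt^{k_m}$ vanishes at these $a$ numbers. By Descartes' rule, they are its only positive roots, they are simple, and $c_0,\ldots,c_a$ are nonzero and alternate in sign. The $k_m$ alternate in parity, so after a change of sign all $\eta_m=(-1)^{k_m}c_m$ are positive. Since $p$ has a root in $(0,1)$, we have $|c_0|<\sum_m\eta_m$. After a positive scaling we may therefore assume $\sum_m\eta_m-c_0=1$.

Let $x_{k_m}=\eta_m$, and let the other inputs be zero. Then
\begin{equation*}
z_r^{[2]}=p(t_r),\qquad\operatorname{sign}p(t_r)=(-1)^{k_a+|J\cap\{r,\ldots,n_2\}|},\qquad r\in[n_2].
\end{equation*}
These signs determine $J$. They persist when the remaining inputs indexed by $S$ are made slightly positive, and then the active set of the first layer is exactly $S$. Distinct pairs $(S,J)$ thus give distinct patterns.
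\end{proof}

In this case (\ref{eq:serra}) is the same expression with $|S|$ in place of $\alt(S)$. To measure the difference, let $\lambda_*=2.2336\ldots$ be the root of $(\lambda^2-2)^2=4\lambda$ that exceeds $2$, and put
\begin{equation*}
u_*=\lambda_*-2/\lambda_*=1.3382\ldots,\qquad\beta=\lambda_*(1+1/u_*)=3.9027\ldots.
\end{equation*}

\begin{corollary}\label{cor:beta}
There is a constant $c>0$ such that, for all $d\ge n\ge1$,
\begin{equation*}
c\,\beta^n/n\le\Pi(d;n,n)\le R(d;n,n)\le u_*\beta^n.
\end{equation*}
\end{corollary}
\begin{proof}
We have $\lambda(1,u_*)=\lambda_*$, so Theorem \ref{thm:main} and Lemma \ref{lem:gf} give $R\le\sum_j\binom nju_*^{1-j}\lambda_*^n=u_*\beta^n$.

For the lower bound, put $\alpha=1/(1+u_*)$ and $p=u_*/\lambda_*=1-2/\lambda_*^2$. The equation for $\lambda_*$ is equivalent to $p=2\alpha/(1+\alpha)$. Let $j=\lfloor\alpha n\rfloor$ and $k=\lfloor(n-j)/2\rfloor$, so that $j=p(j+k)+O(1)$. Concatenate, in any order, $j$ blocks $1$ and $k$ blocks from $\{00,01\}$, and append a $0$ if the length is $n-1$. This gives the indicator vectors of $\binom{j+k}{j}2^k$ distinct sets $S\subseteq[n]$. The positions of the blocks $1$ are alternating, so $\alt(S)\ge j$. By (\ref{eq:two}),
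\begin{equation*}
R(n;n,n)\ge\binom nj\binom{j+k}{j}2^k.
\end{equation*}
By Stirling's formula, the binomial probabilities $\binom nj\alpha^j(1-\alpha)^{n-j}$ and $\binom{j+k}{j}p^j(1-p)^k$ are both $\Omega(n^{-1/2})$. Their product equals the right-hand side above divided by $(1+1/u_*)^n\lambda_*^{j+2k}$. Hence $R(n;n,n)=\Omega(\beta^n/n)$. Finally, Lemma \ref{lem:transfer} gives $\Pi(d;n,n)\ge R(n-5;n-5,n-5)$ for $n\ge6$, and smaller $n$ are absorbed into $c$.
\end{proof}

\subsection{Networks of Arbitrary Depth}
Deeper networks are built by composing maps that send many regions onto a common one, following \cite{mpcb}.

\begin{definition}
A map $G(\bx)=\mathbf{A}\,\relu(\bW\bx+\bth)+\mathbf{b}$ from $\R^d$ to $\R^d$ is an $M$-fold if it has $M$ zeros with distinct activation patterns, at each of which no entry of $\bW\bx+\bth$ vanishes and the Jacobian of $G$ is invertible.
\end{definition}

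\begin{lemma}\label{lem:compose}
If for each $\ell\in[L]$ there is an $M_\ell$-fold $G_\ell$ of $\R^d$ with at most $n_\ell$ neurons, then $R(d;\bn)\ge\prod_\ell M_\ell$.
\end{lemma}
\begin{proof}
Each of the $M_\ell$ zeros of $G_\ell$ has a neighborhood with constant pattern that is mapped onto a neighborhood of $\mathbf{0}$. For $\ell<L$, multiply $G_\ell$ by a constant so large that each of these images contains the $M_{\ell+1}$ zeros of $G_{\ell+1}$. After merging consecutive affine maps, $G_L\circ\cdots\circ G_1$ is a network with widths at most $\bn$. A zero of $G_L$ can be pulled back through any choice of neighborhoods for $G_{L-1},\ldots,G_1$. This realizes $\prod_\ell M_\ell$ patterns.
\end{proof}

Coordinatewise folding uses $d$ families of parallel hyperplanes. More families in general position create more regions in one layer \cite{goujon}, but for composition these regions must also have overlapping images. This is achieved below by confining each family to a thin slab.

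\begin{lemma}\label{lem:slab}
For $K\ge d$ and even $q\ge2$, there is a $\binom Kdq^d$-fold of $\R^d$ with $K(q+2)$ neurons.
\end{lemma}
\begin{proof}
Let $\phi$ be the continuous function that vanishes outside $(0,q+1)$, equals $(-1)^k$ at each $k\in[q]$, and is affine between consecutive integers. It is a linear combination of $\relu(s-k)$, $k=0,\ldots,q+1$. A value $c$ with $0<|c|<1$ is taken once in each of the $q-1$ intervals between $1$ and $q$. Since $q$ is even, it is also taken in one of the two end intervals. These $q$ points are not integers, and $\phi'\ne0$ there.

Choose affine functions $h_1,\ldots,h_K$ on $\R^d$ such that any $d$ of them have a unique common zero and no $d+1$ have one. Choose $\bga_0,\ldots,\bga_K\in\R^d$ such that any $d$ of them are linearly independent. For each $J\subseteq[K]$ of size $d$, write $\bga_0=\sum_{b\in J}c_{J,b}\bga_b$. All coefficients are nonzero, and after shrinking $\bga_0$ they satisfy $|c_{J,b}|<1$. For $\varepsilon>0$ put
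\begin{equation*}
G(\bx)=\sum_{b=1}^K\phi\left(h_b(\bx)/\varepsilon\right)\bga_b-\bga_0.
\end{equation*}

Fix $J$ and one of the $q^d$ choices of $s_b\in\phi^{-1}(c_{J,b})$, $b\in J$. Let $\bx$ solve $h_b(\bx)=\varepsilon s_b$ for $b\in J$. As $\varepsilon\to0$, it tends to the common zero of these $h_b$. So for small $\varepsilon$, and for all of the finitely many choices, $|h_b(\bx)|>(q+1)\varepsilon$ whenever $b\notin J$. The terms with $b\notin J$ then vanish near $\bx$. Hence $G(\bx)=\mathbf{0}$, no neuron has zero input, and the Jacobian $\varepsilon^{-1}\sum_{b\in J}\phi'(s_b)\bga_b\nabla h_b^\top$ is invertible.

The pattern at $\bx$ determines $J$, as the set of families having both active and inactive neurons. It also determines each $\lfloor s_b\rfloor$, and hence each $s_b$. All these zeros therefore have distinct patterns.
\end{proof}

This construction matches the upper bound for fixed input dimension, including the leading constant.

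\begin{theorem}\label{thm:fixed}
If $n_\ell\ge16d$ for all $\ell\in[L]$, then
\begin{equation*}
\prod_{\ell=1}^L\frac{\left(n_\ell-4\sqrt{dn_\ell}\right)^d}{d!}\le\Pi(d;\bn)\le R(d;\bn)\le U(d;\bn)\le\prod_{\ell=1}^L\frac{(n_\ell+d)^d}{d!}.
\end{equation*}
In particular, for fixed $d$ and $L$, all three quantities are $(1+o(1))\prod_\ell n_\ell^d/d!$ as $\min_\ell n_\ell\to\infty$.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:main} and $\sum_{j\le d}\binom nj\le\binom{n+d}{d}\le(n+d)^d/d!$.

For the lower bound, fix $\ell$ and put $m=n_\ell-d-1\ge14d$ and $\rho=\sqrt{2m/d}$. Let $q$ be the even integer with $q\le\rho<q+2$, and let $K=\lfloor m/(q+2)\rfloor$. Then
\begin{equation*}
(K-d+1)q>m-\frac{2m}{q+2}-dq\ge m-\sqrt{8dm}\ge n_\ell-4\sqrt{dn_\ell}\ge0,
\end{equation*}
where we used $d+1\le2d\le\sqrt{dn_\ell}/2$. Thus $K\ge d$. Lemma \ref{lem:slab} gives an $M_\ell$-fold with at most $m$ neurons and $M_\ell\ge((K-d+1)q)^d/d!$. By Lemmas \ref{lem:transfer} and \ref{lem:compose}, $\Pi(d;\bn)\ge R(d;\bn-d-1)\ge\prod_\ell M_\ell$.
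\end{proof}

When the number of inputs is large, the construction of \cite{serra} folds each coordinate four times with three neurons. One further neuron, shared by several coordinates, almost doubles the number of zeros.

\begin{lemma}\label{lem:22}
There is a $30581$-fold of $\R^7$ with $22$ neurons.
\end{lemma}
\begin{proof}
Let $\varepsilon=1/100$ and
\begin{equation*}
\psi(x)=\left(1+\tfrac1\varepsilon\right)\relu(-x)+\left(1+\tfrac2\varepsilon\right)\relu(x+2\varepsilon)-\tfrac2\varepsilon\relu(x+\varepsilon)-2-2\varepsilon.
\end{equation*}
Each $s\in(0,1)$ has one preimage in the interior of each of the four pieces of $\psi$, given by the branches
\begin{equation*}
s,\qquad-\varepsilon s,\qquad-2\varepsilon+\varepsilon s,\qquad-2\varepsilon-\varepsilon s/(1+\varepsilon).
\end{equation*}
The last three lie in $(-3\varepsilon,0)$. Define $G$, with $3\cdot7+1$ neurons, by
\begin{equation*}
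G_b(\bx)=\psi(x_b)-4\,\relu\left(\mathbf{1}^\top\bx-\tfrac12\right)-\tfrac1{20},\qquad b\in[7].
\end{equation*}
Choose one branch for each coordinate. This gives an affine path $\bx(s)$, on whose part $0<s<1$ the matrix $\mathbf{D}=\mathrm{diag}(\psi'(x_b))$ is constant and invertible. With $\sigma(s)=\mathbf{1}^\top\bx(s)$, we have
\begin{equation*}
G(\bx(s))=r(s)\mathbf{1},\qquad r(s)=s-4\,\relu\left(\sigma(s)-\tfrac12\right)-\tfrac1{20}.
\end{equation*}
Since $\sigma(1/20)\le7/20$, there is a zero at $s=1/20$. The shared neuron has negative input there, and the Jacobian is $\mathbf{D}$.

If the first branch is chosen at least once, then $\sigma(1)\ge1-18\varepsilon>3/4$, so $r(1)<0$. As $r$ is positive just to the right of $1/20$, it has a second zero in $(1/20,1)$. There the shared neuron has positive input and $r'=1-4\sigma'<0$. The Jacobian $\mathbf{D}-4\cdot\mathbf{1}\mathbf{1}^\top$ has determinant $(1-4\sigma')\det\mathbf{D}\ne0$, because $\sigma'=\mathbf{1}^\top\mathbf{D}^{-1}\mathbf{1}$. In total there are $4^7+(4^7-3^7)=30581$ zeros, with distinct patterns.
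\end{proof}

\begin{theorem}\label{thm:deep}
For $L\ge2$ layers of constant width $n\ge27$ and for $d\ge n/3+4$,
\begin{equation*}
30581^{L\lfloor(n-5)/22\rfloor}\le\Pi(d;\bn)\le R(d;\bn)\le(7/6)^{L-1}\cdot1.008^n\cdot1.974^{nL}.
\end{equation*}
In particular, as $n,L\to\infty$, both quantities lie between $1.599^{N}$ and $(1.974+o(1))^{N}$, where $N=nL$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{thm:main} and Corollary \ref{cor:exp}. Put $k=\lfloor(n-5)/22\rfloor$. The Cartesian product of $k$ copies of the map in Lemma \ref{lem:22} is a $30581^k$-fold of $\R^{7k}$ with at most $n-5$ neurons. Since $7k+4\le d$, Lemmas \ref{lem:transfer} and \ref{lem:compose} give the lower bound. Finally, $30581^{1/22}=1.5991\ldots$.
\end{proof}

\section{Numerical Example}\label{sec:example}
Table \ref{tab} compares the bounds for two hidden layers of width $n\le d$. Here (\ref{eq:serra}) equals $\frac12\left(4^n+\binom{2n}{n}\right)$. For instance, when $n=7$, the numbers of sets $S$ with $\alt(S)=0,\ldots,7$ are $1,22,34,38,18,12,2,1$, and (\ref{eq:two}) gives $7199$.

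\begin{table}[h!]
\centering
\caption{Number of Activation Patterns for Two Hidden Layers of Width $n$}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$n$ & 3 & 4 & 5 & 6 & 7\\
\hline
Bound of \cite{xtj} & 64 & 256 & 1024 & 4096 & 16384\\
Bound of \cite{serra} & 42 & 163 & 638 & 2510 & 9908\\
Exact maximum (Theorem \ref{thm:two}) & 39 & 143 & 523 & 1931 & 7199\\
\hline
\end{tabular}
\end{table}

The example network of \cite{xtj} has three inputs and seven hidden layers of width seven. The bound given there is $2^{49}\approx5.6\cdot10^{14}$, and (\ref{eq:serra}) gives $2^{42}\approx4.4\cdot10^{12}$. For $i,j\le3$ one has $f_7(i,j)=\binom7i$, except that $f_7(3,2)=34$ and $f_7(3,3)=28$. Substituting in (\ref{eq:U}) gives a bound below $3\cdot10^{12}$. These are worst-case figures: the random instance in \cite{xtj} was reported to produce $1250$ polyhedra.

\section{Conclusions and Future Remark}\label{sec:end}
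The output reachable set of a ReLU network is a union of at most $U(d;\bn)$ polyhedra per input polyhedron. For two or more layers of equal large width, this is exponentially fewer than $2^N$, whatever the input dimension. The bound is the exact maximal number of activation patterns for two hidden layers with $d\ge n_1$. For the shortest description as a union of polyhedra, it has the correct exponential rate for two such layers of equal width, and the correct leading term for fixed input dimension.

Two questions remain open. The exact exponential rate for three or more layers with many inputs is not determined here, and Theorem \ref{thm:deep} leaves the interval from $1.599$ to $1.974$ at large depth. Also, the input polytopes behind the lower bounds for $\Pi$ in Corollary \ref{cor:beta} and Theorem \ref{thm:deep} are tailored to the network and have exponentially many vertices. It would be useful to know whether the same rates occur for input boxes, as is the case in Theorem \ref{thm:fixed}.

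\begin{thebibliography}{99}
\bibitem{katz} G.~Katz, C.~Barrett, D.~Dill, K.~Julian, and M.~Kochenderfer, ``Reluplex: An efficient SMT solver for verifying deep neural networks,'' in \emph{Proc. CAV}, 2017.
\bibitem{xtj} W.~Xiang, H.-D.~Tran, and T.~T.~Johnson, ``Reachable set computation and safety verification for neural networks with ReLU activations,'' arXiv:1712.08163, 2017.
\bibitem{star} H.-D.~Tran \emph{et al.}, ``Star-based reachability analysis of deep neural networks,'' in \emph{Proc. FM}, 2019.
\bibitem{bak} S.~Bak, H.-D.~Tran, K.~Hobbs, and T.~T.~Johnson, ``Improved geometric path enumeration for verifying ReLU neural networks,'' in \emph{Proc. CAV}, 2020.
\bibitem{survey} J.~Huchette, G.~Mu\~noz, T.~Serra, and C.~Tsay, ``When deep learning meets polyhedral theory: A survey,'' arXiv:2305.00241, 2023.
\bibitem{raghu} M.~Raghu, B.~Poole, J.~Kleinberg, S.~Ganguli, and J.~Sohl-Dickstein, ``On the expressive power of deep neural networks,'' in \emph{Proc. ICML}, 2017.
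\bibitem{notes} G.~Mont\'ufar, ``Notes on the number of linear regions of deep neural networks,'' in \emph{SampTA}, 2017.
\bibitem{serra} T.~Serra, C.~Tjandraatmadja, and S.~Ramalingam, ``Bounding and counting linear regions of deep neural networks,'' in \emph{Proc. ICML}, 2018.
\bibitem{hvdg} P.~Hinz and S.~van de Geer, ``A framework for the construction of upper bounds on the number of affine linear regions of ReLU feed-forward neural networks,'' arXiv:1806.01918, 2018.
\bibitem{xie} Y.~Xie, G.~Chen, and Q.~Li, ``A general computational framework to measure the expressiveness of complex networks using a tight upper bound of linear regions,'' arXiv:2012.04428, 2020.
\bibitem{hinz} P.~Hinz, ``Using activation histograms to bound the number of affine regions in ReLU feed-forward neural networks,'' arXiv:2103.17174, 2021.
\bibitem{mpcb} G.~Mont\'ufar, R.~Pascanu, K.~Cho, and Y.~Bengio, ``On the number of linear regions of deep neural networks,'' in \emph{Proc. NIPS}, 2014.
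\bibitem{ars} R.~P.~Anstee, L.~R\'onyai, and A.~Sali, ``Shattering news,'' \emph{Graphs and Combinatorics}, vol.~18, 2002.
\bibitem{keiding} H.~Keiding, ``On the maximal number of Nash equilibria in an $n\times n$ bimatrix game,'' \emph{Games and Economic Behavior}, vol.~21, 1997.
\bibitem{stengel} B.~von Stengel, ``New maximal numbers of equilibria in bimatrix games,'' \emph{Discrete and Computational Geometry}, vol.~21, 1999.
\bibitem{pajor} A.~Pajor, \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann, 1985.
\bibitem{ziegler} G.~M.~Ziegler, \emph{Lectures on Polytopes}. Springer, 1995.
\bibitem{mcmullen} P.~McMullen, ``The maximum numbers of faces of a convex polytope,'' \emph{Mathematika}, vol.~17, 1970.
\bibitem{goujon} A.~Goujon, A.~Etemadi, and M.~Unser, ``On the number of regions of piecewise linear neural networks,'' arXiv:2206.08615, 2022.
\end{thebibliography}

\end{document}
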